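\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Approximate equilibria of nonnegative two-player\\ $\ell_p$-sphere games in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $\ell_p$-sphere game, player $i$ divides one unit of resource among her actions, and the effect of an action is the $1/p_i$-th power of its share. Bimatrix games have $p_1=p_2=1$, and the unit-sphere games of Tang and Zhang have $p_1=p_2=2$. Perron--Frobenius theory solves positive two-player games when $1/p_1+1/p_2\le 1$. We treat the opposite range, where best responses may cycle and approximate equilibria may need linear support. For fixed rational $p_1,p_2>1$ with $1/p_1+1/p_2>1$ and fixed $\eps>0$, we compute a multiplicative $\eps$-Nash equilibrium of any two-player game with nonnegative payoffs in deterministic quasi-polynomial time. The proof shows that some approximate equilibrium has bounded density with respect to a computable reference measure, and that the payoff matrices have only polylogarithmically many large singular values in that measure. We also show that, in nonnegative three-player unit-sphere games, approximating a player's best equilibrium payoff is NP-hard at constant accuracy.
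\end{abstract}

\section{Introduction}

We start with two games in which spending $a$ on an action has effect $a^{2/3}$.

\begin{example}
{\em Joint promotion.} A hotel chain and an airline each divide an advertising budget among $n$ offers. If they spend $a_i$ on hotel $i$ and $b_j$ on flight $j$, the package $(i,j)$ sells at rate $(a_ib_j)^{2/3}$. Suppose every package is equally profitable. A firm that advertises only $k$ offers earns at most a fraction $(k/n)^{1/3}$ of what it could. To come within a factor $1-\eps$ of its best response, it must advertise at least $(1-\eps)^3n$ offers.
\end{example}

\begin{example}
{\em Pursuit on a ring.} Two vendors divide their staff among $n$ sites on a ring. The first earns $\sum_i(a_ib_i)^{2/3}$ by matching the second. The second earns $\sum_i(a_ib_{i+1})^{2/3}$ by staying one site ahead. A best response squares the opponent's allocation, so from a generic start best responses concentrate on one site and circle forever. The only exact equilibrium is uniform. However, if both vendors spread evenly over the same arc of $\lceil1/\eps\rceil$ sites, each is within a factor $1-\eps$ of a best response.
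\end{example}

Tang and Zhang~\cite{TZ15} introduced such games with exponent $1/2$, in order to compare their computational properties with those of mixed strategies. They showed that a positive two-player game then has a unique equilibrium, which Cournot adjustment finds quickly. For exponent $1$, Lipton, Markakis and Mehta~\cite{LMM03} find approximate equilibria in quasi-polynomial time by searching over small supports. The examples show that both methods fail in between. We prove that a quasi-polynomial scheme exists there nonetheless. The terms are defined in Section~\ref{sec:games}.

\begin{theorem}
\label{thm:main}
Fix rational $p_1,p_2>1$ with $1/p_1+1/p_2>1$, and fix $\eps\in(0,1)$. There are a constant $C=C(p_1,p_2,\eps)$ and a deterministic algorithm that computes a multiplicative $\eps$-Nash equilibrium of any two-player $\ell_p$-sphere game with nonnegative rational payoffs. On a game with $n$ actions in total, it runs in time $2^{O((\log n)^C)}$ times a polynomial in the input length.
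\end{theorem}

No assumption is made on the rank, the sparsity or the range of the payoffs. The algorithm returns some approximate equilibrium, which need not be the best one or be close to an exact one. The constant $C$ grows rapidly as $\eps$ decreases, and we do not know whether a polynomial-time scheme exists.

\section{$\ell_p$-sphere games}
\label{sec:games}

Let $q_i$ be the conjugate exponent of $p_i$, so that $1/p_i+1/q_i=1$. Powers, products, minima and inequalities of vectors are taken coordinatewise.

\begin{definition}
A nonnegative two-player {\em $\ell_p$-sphere game} consists of an $n_1\times n_2$ matrix $A\ge0$ and an $n_2\times n_1$ matrix $B\ge0$. Strategies are vectors $x,y\ge0$ with $\|x\|_{p_1}=\|y\|_{p_2}=1$. Player 1 receives $x^TAy$ and player 2 receives $y^TBx$. We write $n=n_1+n_2$.
\end{definition}

The probability vectors $x^{p_1}$ and $y^{p_2}$ are the players' {\em allocations}. By H\"older's inequality, the best payoff against $y$ is $\|Ay\|_{q_1}$, and it is attained by the allocation proportional to $(Ay)^{q_1}$.

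\begin{definition}
A profile $(x,y)$ is a {\em multiplicative $\eps$-Nash equilibrium} ($\eps$-NE) if
$$
x^TAy\ge(1-\eps)\|Ay\|_{q_1},\qquad y^TBx\ge(1-\eps)\|Bx\|_{q_2}.
$$
\end{definition}

If the game is scaled so that all profiles have payoffs in $[0,1]$, an $\eps$-NE is also an additive $\eps$-equilibrium.

When $1/p_1+1/p_2\le1$ and $A,B>0$, the equilibrium is unique and iterated best responses converge to it. This follows from the nonlinear Perron--Frobenius theory of Gautier, Tudisco and Hein~\cite{GTH19}, and the two-player games of~\cite{TZ15} lie on the boundary of that range. From now on we assume $1/p_1+1/p_2>1$. We know of no published worst-case algorithm for these games that runs in subexponential time.

Two lower bounds for neighboring problems give some context. Anagnostides, Panageas and Yan~\cite{APY26} show that affine variational inequalities over an $\ell_p$ ball, with coefficients of arbitrary sign, are PPAD-complete at inverse-polynomial accuracy for every $p\ne2$. For bimatrix games, Rubinstein~\cite{R16} shows that constant accuracy requires quasi-polynomial time under the exponential time hypothesis for PPAD.

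Our substitute for small support is bounded density. Daskalakis, Golowich, Haghtalab and Shetty~\cite{DGHS24} study smooth Nash equilibria, in which deviations are required to have bounded density with respect to a fixed measure. Here deviations are unrestricted, and the measure is computed from the game. The last step of our algorithm enumerates a net of payoff vectors and solves a convex program for each, as in Alon, Lee, Shraibman and Vempala~\cite{ALSV13} and Barman~\cite{B15}. Our work lies in finding a set of strategies that both contains an approximate equilibrium and admits a small net.

Throughout, a {\em constant} may depend on $p_1$, $p_2$ and $\eps$, but not on the game or on $n$.

\section{Smooth approximate equilibria}

\subsection{Best responses on allocations}

Write $|v|$ for the $\ell_1$ norm of a vector. For a pair $z=(z_1,z_2)$ of nonnegative vectors of lengths $n_1,n_2$, put $\|z\|=\max(|z_1|,|z_2|)$ and
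$$
Q(z)=\big(Q_1(z),Q_2(z)\big)=\Big(\big(Az_2^{1/p_2}\big)^{q_1},\ \big(Bz_1^{1/p_1}\big)^{q_2}\Big).
$$
This is the best-response map on allocations, without normalization. It is continuous and monotone. The block $Q_i$ depends only on the opponent's vector, and is homogeneous of degree $d_i$, where
$$
d_1=q_1/p_2,\qquad d_2=q_2/p_1.
$$
The assumption $1/p_1+1/p_2>1$ says exactly that $d_1,d_2>1$. Let $d=\min(d_1,d_2)$, $D=\max(d_1,d_2)$ and $q=\max(q_1,q_2)$. We write $Q^t$ for the $t$-th iterate.

\begin{lemma}
\label{lem:fixed}
Suppose $u_i\ne0$ and $|Q_i(u)-u_i|\le\frac\eps2|u_i|$ for $i=1,2$. Then the strategies with allocations $u_1/|u_1|$ and $u_2/|u_2|$ form an $\eps$-NE.
\end{lemma}
\begin{proof}
Let $a=u_i$ and $b=Q_i(u)$. The ratio of player $i$'s payoff to her best payoff is
$$
\frac{\sum_j a_j^{1/p_i}b_j^{1/q_i}}{|a|^{1/p_i}|b|^{1/q_i}}
\ge\frac{\sum_j\min(a_j,b_j)}{(1+\eps/2)|a|}\ge\frac{1-\eps/2}{1+\eps/2}\ge1-\eps .
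$$
\end{proof}

The next lemma separates the effects of two parts of an allocation. It relies on there being only one opponent.

\begin{lemma}
\label{lem:split}
For every integer $t\ge0$ and every $\delta>0$ there is $C(t,\delta)\ge1$, depending only on $t$, $\delta$ and the exponents, such that
$$
Q^t(u+v)\le(1+\delta)\,Q^t(u)+C(t,\delta)\,Q^t(v)\qquad\text{for all }u,v\ge0 .
$$
\end{lemma}
\begin{proof}
The case $t=0$ is trivial. For $t=1$, use the scalar inequalities $(\alpha+\beta)^{1/p_i}\le\alpha^{1/p_i}+\beta^{1/p_i}$ and $(\alpha+\beta)^{q_i}\le(1+\delta)\alpha^{q_i}+C_\delta\beta^{q_i}$. For the inductive step, apply $Q$ to the inequality for $(t,\delta')$. Since $Q(\lambda z)\le\lambda^DQ(z)$ for $\lambda\ge1$, this gives
$$
Q^{t+1}(u+v)\le(1+\delta')^{D+1}Q^{t+1}(u)+C(1,\delta')\,C(t,\delta')^D\,Q^{t+1}(v).
$$
Choose $\delta'$ with $(1+\delta')^{D+1}\le1+\delta$.
\end{proof}

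\subsection{Anchors and the reference measure}

We would like to scale each matrix by the largest payoff it can give. That payoff is a hypercontractive matrix norm, which we will avoid computing. Instead we scale by the best payoff found so far, and start again whenever a much better one appears.

\begin{definition}
Strategies $x^0,y^0$ are {\em anchors} if $\|Ay^0\|_{q_1}=\|Bx^0\|_{q_2}=1$. Their pair of allocations is denoted $e=(e_1,e_2)$, so that $|Q_1(e)|=|Q_2(e)|=1$. An {\em improvement} is a profile $(x,y)$ with $x^TAy>2$ or $y^TBx>2$.
\end{definition}

Multiplying $A$ or $B$ by a positive number preserves all $\eps$-NE. We assume in this section and the next that anchors are given.

The following construction is a finite version of the usual iteration for producing weights in Schur's test.

\begin{lemma}
\label{lem:reference}
Let $c=6\cdot4^q3^D$. In polynomial time one can find either an improvement or a pair $\mu=(\mu_1,\mu_2)$ of probability vectors such that $\mu\ge e/3$, every entry of $\mu$ is at least $1/(3n)$, and
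\begin{equation}
\label{eq:schur}
M\mu_2^{1/p_2}\le c\,\mu_1^{1/q_1},\qquad M^T\mu_1^{1/p_1}\le c\,\mu_2^{1/q_2}\qquad\text{for }M\in\{A,B^T\}.
\end{equation}
In particular, $Q(\mu)\le c^q\mu$.
\end{lemma}
\begin{proof}
Let $S=A+B^T$, let $\bar Q$ be the map $Q$ of the game $(S,S^T)$, and put $\delta=3/c$. Let $\nu^0$ be $e$ plus the pair of uniform distributions. Starting from $\nu=\nu^0$, repeat two steps.

First, check that $\|Sy\|_{q_1}\le4\|y\|_{p_2}$ for $y=\nu_2^{1/p_2}$, and that $\|S^Tx\|_{q_2}\le4\|x\|_{p_1}$ for $x=\nu_1^{1/p_1}$. A failure gives a profile whose two payoffs sum to more than $4$, which is an improvement. Second, if some coordinate satisfies $\nu_j<\delta\bar Q(\nu)_j$, double it. Otherwise stop.

We claim that $\|\nu\|\le3$ throughout. Initially $\|\nu^0\|=2$. Suppose $\|\nu\|\le3$ and the checks pass, so that $\|\bar Q(\nu)\|\le4^q3^D$. Let $\nu'$ be the next vector. Every coordinate that has ever been doubled is at most $2\delta$ times the value that $\bar Q$ had there just before its last doubling. By monotonicity, $\nu'\le\nu^0+2\delta\bar Q(\nu)$. Hence $\|\nu'\|\le2+2\delta\,4^q3^D=3$.

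All coordinates lie in $[1/n,3]$, so there are at most $n\log_2(3n)$ doublings. At the end let $\mu_i=\nu_i/|\nu_i|$. Then $\nu/3\le\mu\le\nu$, which gives both lower bounds. Also $\bar Q(\mu)\le\bar Q(\nu)\le\nu/\delta\le c\mu$. Taking $q_i$-th roots and using $M\le S$ gives~\eqref{eq:schur}.
\end{proof}

\begin{definition}
Given $\mu$ as in Lemma~\ref{lem:reference}, a strategy of player $i$ is {\em $K$-smooth} if its allocation is at most $K\mu_i$.
\end{definition}

\subsection{Existence of smooth approximate equilibria}

We can now state the main structural result.

\begin{theorem}
\label{thm:smooth}
For every $\eps\in(0,1)$ there are constants $K\ge1$ and $\gamma\in(0,1)$ with the following property. For any game with anchors, and any $\mu$ as in Lemma~\ref{lem:reference}, at least one of these holds:
\begin{itemize}
\item[(a)] some $K$-smooth strategy satisfies $\|Ay\|_{q_1}>3$ or $\|Bx\|_{q_2}>3$;
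\item[(b)] there is an $\eps$-NE $(x,y)$ of $K$-smooth strategies with $\|Ay\|_{q_1}\ge\gamma$ and $\|Bx\|_{q_2}\ge\gamma$.
\end{itemize}
\end{theorem}

We will solve $z=\sigma e+Q(z)$ subject to a cap on $z/\mu$. Adding a source term $\sigma e$ is a classical device, used in Krasnosel'ski\u\i's fixed point theorems on cones~\cite{K64} and in Lemke's algorithm~\cite{L65}. The difficulty is that the cap could remove much of the mass. To prevent this, we tune $\sigma$ so that the iterates $Q^t(z)$, which receive no source, eventually become very small. Nearly all of $z$ is then generated by the source in a bounded number of steps, and so lies below the cap. The tuning also ensures one of two outcomes. Either $z$ is much larger than its source, or its iterates decrease so slowly that one of them is nearly fixed.

\begin{proof}
{\em Step 1: constants.} Put $C_0=3^q$ and choose the following, in order.
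\begin{itemize}
\item $r\in(0,1]$ with $C_0r^{d-1}\le1/2$.
\item $L\ge1$ such that $(\ell+1)^{1/d}+1\le\eps\ell/2$ for all $\ell\ge L$, and $N=3(L+C_0L^D)$.
\item $R=\lceil12(N+1)/(\eps r)\rceil$, $\delta=1/(2R(2N+1))$, and $C_1=\max_{t\le R}C(t,\delta)$.
\item An integer $T>R$ such that $\tau:=2^{R-T+1}r$ is at most $1/(4RC_1)$. Note that $\tau\le r/3$.
\end{itemize}
Let $G(z)=3N\mu+Q(z)$. We claim that for every $t\ge0$ and $\zeta>0$ there is a constant $h\ge1$, depending also on $t$ and $\zeta$, with $G^t(z)\le(1+\zeta)Q^t(z)+h\mu$ for all $z\ge0$. This is trivial for $t=0$. If it holds for $(t,\zeta')$ with constant $h$, then Lemma~\ref{lem:split} and $Q(\mu)\le c^q\mu$ give
$$
G^{t+1}(z)\le(1+\zeta')^{D+1}Q^{t+1}(z)+\big(3N+C(1,\zeta')h^Dc^q\big)\mu ,
$$
and we take $\zeta'$ small. So we may fix a constant $H\ge3N$ such that
\begin{equation}
\label{eq:unroll}
G^T(z)\le2Q^T(z)+H\mu\qquad\text{for all }z\ge0 .
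\end{equation}
Again by $Q(\mu)\le c^q\mu$, there is a constant $H'$ such that
\begin{equation}
\label{eq:dominated}
Q^t(v)\le H'\mu\qquad\text{whenever }0\le v\le H\mu+G(H\mu)\text{ and }0\le t\le T .
\end{equation}
Finally, let $K=1+H'/\tau$ and $\gamma=r/(6(2N+1)^D)$.

Assume from now on that (a) fails. Suppose $0\le v\le H'\mu$, $\rho\ge\tau$ and $|v_2|\le\rho$. The probability vector $w=(v_2+(\rho-|v_2|)\mu_2)/\rho$ satisfies $w\le K\mu_2$ and $v_2\le\rho w$. Hence $|Q_1(v)|\le C_0\rho^{d_1}$. The same holds for the other player. Thus, for $0\le v\le H'\mu$ and $\rho\ge\tau$,
\begin{equation}
\label{eq:growth}
|v_{3-i}|\le\rho\ \Longrightarrow\ |Q_i(v)|\le C_0\rho^{d_i},
\qquad\text{and }\ C_0\rho^{d_i}\le\rho/2\ \text{ if }\rho\le r .
\end{equation}
Every vector to which we apply~\eqref{eq:growth} is at most $H'\mu$ by~\eqref{eq:dominated}.

\medskip
{\em Step 2: a fixed point.} Let
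$$
\phi(z)=\max\big\{\|z\|/N,\ \|Q^R(z)\|/r\big\}.
$$
Let $\sigma(z)$ equal $N$ when $\phi(z)\le1/3$ and $0$ when $\phi(z)\ge2/3$. Let $\kappa(z)$ equal $1$ when $\phi(z)\le2/3$ and $0$ when $\phi(z)\ge1$. Interpolate both linearly in $\phi$. By Brouwer's theorem on the box $0\le z\le H\mu$, there is $z$ with
$$
z=\min\big\{H\mu,\ \sigma(z)e+\kappa(z)Q(z)\big\}.
$$
Write $\sigma=\sigma(z)$. Since $\sigma e\le3N\mu\le H\mu$, we have $z\ge\sigma e$.

If $\phi(z)\ge1$, then $z=0$ and so $\phi(z)=0$, which is impossible. If $\phi(z)\le1/3$, then $z\ge Ne$ and so $\phi(z)\ge1$, which is also impossible. In particular $\|Q^R(z)\|\le r$, and repeated use of~\eqref{eq:growth} gives
\begin{equation}
\label{eq:decay}
\|Q^{R+k}(z)\|\le2^{-k}r\qquad(0\le k\le T-R).
\end{equation}
Suppose $\phi(z)\ge2/3$. Then $\sigma=0$ and $z\le Q(z)$, so $z\le Q^R(z)\le Q^{R+1}(z)$. By~\eqref{eq:decay} this forces $\phi(z)\le1/2$, a contradiction. We conclude that
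$$
1/3<\phi(z)<2/3,\qquad z=\min\{H\mu,\ \sigma e+Q(z)\}.
$$

\medskip
{\em Step 3: the cap removes little mass.} The part removed by the cap is
$$
o=\sigma e+Q(z)-z=\big(\sigma e+Q(z)-H\mu\big)_+ .
$$
We have $z\le\sigma e+Q(z)\le G(z)$. Since $G$ is monotone, $G(z)\le G^T(z)$. By~\eqref{eq:unroll} we get $o\le2Q^T(z)$, and by~\eqref{eq:decay},
\begin{equation}
\label{eq:overflow}
Q(z)=z-\sigma e+o,\qquad\|o\|\le\tau .
\end{equation}
Note also that $o\le G(H\mu)$.

\medskip
{\em Step 4: removing the source.} We show that there is $u\le H'\mu$ with
\begin{equation}
\label{eq:goal}
r/3\le|u_i|\le2N+1,\qquad|Q_i(u)-u_i|\le\tfrac\eps2|u_i|\qquad(i=1,2).
\end{equation}
Since $\phi(z)>1/3$, one of two cases occurs.

\smallskip
{\em Case 1: $\|z\|>N/3$.} Recall that $\sigma\le|z_i|$ for both $i$. If $|z_2|\le L$, then~\eqref{eq:growth} gives
$$
|z_1|\le\sigma+|Q_1(z)|\le L+C_0L^D=N/3 ,
$$
and so $\|z\|\le N/3$. Hence $|z_2|>L$, and likewise $|z_1|>L$. From $z\ge\sigma e$ and $|Q_i(e)|=1$ we obtain $\sigma^{d_i}\le|Q_i(z)|\le|z_i|+1$. Therefore
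$$
|Q_i(z)-z_i|\le\sigma+\tau\le(|z_i|+1)^{1/d}+1\le\tfrac\eps2|z_i| .
$$
As $\|z\|<N$, the vector $u=z$ satisfies~\eqref{eq:goal}.

\smallskip
{\em Case 2: $\|Q^R(z)\|>r/3$.} Let $z^t=Q^t(z)$ and $m_t=|z^t_1|+|z^t_2|$. By~\eqref{eq:overflow}, $z^1\le z+o$. Lemma~\ref{lem:split} gives, for $t<R$,
$$
z^{t+1}\le Q^t(z+o)\le(1+\delta)z^t+C_1Q^t(o).
$$
Here $\|Q^t(o)\|\le\tau$, by~\eqref{eq:growth} with $\rho=\tau$. So the positive part of $z^{t+1}-z^t$ has total mass at most $\delta m_t+2C_1\tau$, which is at most $1/R$ as long as $m_t\le2N+1$. Since $m_0\le2N$, induction shows that $m_t\le2N+t/R$ for all $t\le R$.

Over the first $R$ steps, the increases thus have total mass at most $1$, and the decreases have total mass at most $m_0+1$. Hence for some $t<R$ the vector $u=z^t$ satisfies
$$
|Q_1(u)-u_1|+|Q_2(u)-u_2|\le\frac{2N+2}{R}\le\frac{\eps r}{6}.
$$
It remains to bound $|u_i|$ from below. If $\|u\|\le r/3$, then~\eqref{eq:growth} gives $\|z^R\|\le r/3$, contrary to the case assumption. So, say, $|u_1|>r/3$. Then $|Q_1(u)|>r/6$, and~\eqref{eq:growth} with $\rho=r/3$ shows that $|u_2|>r/3$. This proves~\eqref{eq:goal}.

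\medskip
Let $(x,y)$ have allocations $u_i/|u_i|$. It is an $\eps$-NE by Lemma~\ref{lem:fixed}. It is $K$-smooth because $3H'/r\le K$. Finally, $\|Ay\|_{q_1}^{q_1}=|Q_1(u)|/|u_2|^{d_1}\ge\gamma$, so $\|Ay\|_{q_1}\ge\gamma$. The same holds for $Bx$, and (b) follows.
\end{proof}

\section{Covering the payoff vectors of smooth strategies}

Smooth strategies may have no net of subexponential size. In this section we show that their payoff vectors $Ay$ and $Bx$ have a quasi-polynomial one, unless an improvement can be found.

\subsection{Few singular values are large}

At least one of $p_1,p_2$ is less than $2$. By exchanging the players, assume $p_2<2$. For $M\in\{A,B^T\}$ define an operator $P:L^2(\mu_2)\to L^2(\mu_1)$, with its adjoint, by
$$
Pf=\frac{M(\mu_2^{1/p_2}f)}{c\,\mu_1^{1/q_1}},\qquad
P^*g=\frac{M^T(\mu_1^{1/p_1}g)}{c\,\mu_2^{1/q_2}} .
$$
Both have nonnegative entries, and~\eqref{eq:schur} says that $P1\le1$ and $P^*1\le1$. By Jensen's inequality, $(Pf)^s\le P(f^s)$ for $f\ge0$ and $s\ge1$, and likewise for $P^*$. It follows that both are contractions on every $L^s$. Norms marked $L^s$ refer to $\mu_1$ or $\mu_2$, as appropriate.

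For $f\ge0$ and $y=\mu_2^{1/p_2}f$ we have $\|y\|_{p_2}=\|f\|_{L^{p_2}}$ and $\|My\|_{q_1}=c\|Pf\|_{L^{q_1}}$. Since $c>2$, any $f\ge0$ that violates
\begin{equation}
\label{eq:hyper}
\|Pf\|_{L^{q_1}}\le\|f\|_{L^{p_2}}
\end{equation}
yields an improvement: normalize $y$, and choose the strategy $x$ that maximizes $x^TMy$.

The next proof iterates~\eqref{eq:hyper}, as in the standard derivation of mixing bounds from hypercontractivity~\cite{DS96}. The resulting choice between a low-dimensional subspace and an explicit witness is in the spirit of Arora, Barak and Steurer~\cite{ABS10}.

\begin{lemma}
\label{lem:rank}
Let $\eta\in(0,1)$, and let $t$ be the least positive integer with $2d_1^{\,t}\ge\log_2(3n)$. If $P$ has more than $4\eta^{-4t}$ singular values that are at least $\eta$, then an improvement can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_k$ be orthonormal eigenfunctions of $P^*P$ with eigenvalues at least $\eta^2$, where $k>4\eta^{-4t}$. The function $\sum_l\psi_l^2$ has mean $k$, so $W:=\sum_l\psi_l(j)^2\ge k$ for some action $j$. Let $f=W^{-1/2}\sum_l\psi_l(j)\psi_l$. Then $\|f\|_{L^2}=1$ and
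$$
\big((P^*P)^tf\big)(j)\ge\eta^{2t}\sqrt W>2 .
$$
Let $f_0$ be the coordinatewise absolute value of $f$, let $f_{l+1}=P^*Pf_l$, and let $s_l=2d_1^{\,l}$. Since $P^*P$ has nonnegative entries, $f_t(j)>2$.

Suppose that~\eqref{eq:hyper} holds for each of the $t$ functions $f_l^{s_l/p_2}$ with $0\le l<t$. As $s_l/p_2\ge1$ and $s_{l+1}=q_1s_l/p_2$,
$$
\|Pf_l\|_{L^{s_{l+1}}}^{s_l/p_2}
=\big\|(Pf_l)^{s_l/p_2}\big\|_{L^{q_1}}
\le\big\|P(f_l^{s_l/p_2})\big\|_{L^{q_1}}
\le\|f_l\|_{L^{s_l}}^{s_l/p_2}.
$$
Since $P^*$ is a contraction, $\|f_{l+1}\|_{L^{s_{l+1}}}\le\|f_l\|_{L^{s_l}}$. Hence $\|f_t\|_{L^{s_t}}\le1$, and
$$
f_t(j)\le\mu_2(j)^{-1/s_t}\le(3n)^{1/s_t}\le2 ,
$$
a contradiction. So one of these $t$ explicit functions violates~\eqref{eq:hyper}.
\end{proof}

Note that $t=O(\log\log n)$. For constant $\eta$, the bound $4\eta^{-4t}$ is therefore $(\log n)^{O(1)}$.

\subsection{The nets}

\begin{theorem}
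\label{thm:net}
Fix $K\ge1$ and $\xi>0$, and let $\mu$ be as in Lemma~\ref{lem:reference}. In quasi-polynomial time one can find either an improvement or sets $U,V$ of nonnegative vectors with the following property. For all $K$-smooth strategies $x,y$ there are $u\in U$ and $v\in V$ with
$$
\|Ay-u\|_{q_1}\le\xi,\qquad\|Bx-v\|_{q_2}\le\xi .
$$
\end{theorem}
\begin{proof}
Choose $\eta\in(0,1/2)$ with $cK(2\eta)^{\min(1,2/q)}\le\xi$. Take $M=A$, and let $E\subseteq L^2(\mu_1)$ be spanned by the left singular vectors of $P$ with singular values at least $\eta$. By Lemma~\ref{lem:rank}, we either find an improvement or have $k:=\dim E\le(\log n)^{O(1)}$.

A cubic grid gives an $\eta K$-net of the ball of radius $K$ in $E$, with $2^{O(k\log(k+2))}$ points. Clip the values of each net point to $[0,K]$. For each resulting function $g$, put $c\mu_1^{1/q_1}g$ into $U$.

Let $y$ be $K$-smooth and let $f=y/\mu_2^{1/p_2}$. Both $f$ and $Pf$ take values in $[0,K]$. The projection of $Pf$ onto $E$ has norm at most $K$, and is within $\eta K$ of $Pf$ in $L^2$. Clipping does not increase the distance to $Pf$. So some $g$ satisfies $\|Pf-g\|_{L^2}\le2\eta K$ and $\|Pf-g\|_{L^\infty}\le K$. Hence
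$$
\big\|Ay-c\mu_1^{1/q_1}g\big\|_{q_1}=c\,\|Pf-g\|_{L^{q_1}}\le cK(2\eta)^{\min(1,2/q_1)}\le\xi .
$$
For $V$, take $M=B^T$, so that $Bx=c\mu_2^{1/q_2}P^*(x/\mu_1^{1/p_1})$. The operators $P$ and $P^*$ have the same nonzero singular values, and the same construction applies.
\end{proof}

\section{Solving two-player games}

\subsection{The approximation scheme}

If one matrix is zero, its owner plays any strategy and the opponent best responds. Otherwise let $y^0$ and $x^0$ be the coordinate vectors that select columns containing the largest entries of $A$ and $B$, respectively. Take $K$ and $\gamma$ from Theorem~\ref{thm:smooth} with $\eps/2$ in place of $\eps$, and put $\xi=\eps\gamma/100$. A {\em round} consists of the following steps.

\begin{enumerate}
\item Rescale $A$ and $B$ so that $x^0,y^0$ are anchors.
\item Compute $\mu$ by Lemma~\ref{lem:reference}, and $U,V$ by Theorem~\ref{thm:net}.
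\item For each $u\in U$, take a strategy $x$ maximizing $x^Tu$ and then a strategy $y$ maximizing $x^TAy$. Test whether $(x,y)$ is an improvement. Do the same for each $v\in V$, with $B$.
\item For each $(u,v)\in U\times V$, minimize the two convex functions
\begin{align*}
F_1(x)&=\max\big\{(1-\tfrac\eps2)\|u\|_{q_1}-x^Tu,\ \ \|Bx-v\|_{q_2}\big\} &&\text{over }x\ge0,\ \|x\|_{p_1}\le1,\\
F_2(y)&=\max\big\{(1-\tfrac\eps2)\|v\|_{q_2}-y^Tv,\ \ \|Ay-u\|_{q_1}\big\} &&\text{over }y\ge0,\ \|y\|_{p_2}\le1,
\end{align*}
each to within $\xi$. If the solutions are nonzero and their normalizations form an $\eps$-NE, output it.
\end{enumerate}

Whenever an improvement $(x,y)$ is found, set $y^0=y$ if $x^TAy>2$, and $x^0=x$ otherwise. Then begin a new round.

\subsection{Analysis of the scheme}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that every round finds an improvement or outputs an $\eps$-NE. Suppose step 2 finds no improvement, so that Theorem~\ref{thm:smooth} applies.

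If (a) holds, say $\|Ay^*\|_{q_1}>3$ for a $K$-smooth $y^*$, take $u\in U$ within $\xi$ of $Ay^*$. The strategy $x$ chosen for $u$ in step 3 has $x^TAy^*\ge\|u\|_{q_1}-\xi>3-2\xi>2$. So step 3 finds an improvement.

If (b) holds, let $(x^*,y^*)$ be the smooth $(\eps/2)$-NE, and take $u,v$ within $\xi$ of $Ay^*$ and $Bx^*$. Then $F_1(x^*)\le2\xi$ and $F_2(y^*)\le2\xi$. The vectors $x,y$ found in step 4 thus have $F_1(x)\le3\xi$ and $F_2(y)\le3\xi$. It follows that $\|Ay\|_{q_1}\ge\gamma-4\xi\ge0.96\gamma$, and
$$
x^TAy\ \ge\ x^Tu-3\xi\ \ge\ (1-\tfrac\eps2)\|u\|_{q_1}-6\xi\ \ge\ (1-\tfrac\eps2)\|Ay\|_{q_1}-9\xi\ \ge\ (1-0.6\eps)\|Ay\|_{q_1}.
$$
The same holds for player 2. In particular $x,y\ne0$. Scaling them up to unit norm preserves both inequalities, so step 4 outputs an $\eps$-NE.

In the original scale, the values $\|Ay^0\|_{q_1}$ and $\|Bx^0\|_{q_2}$ start at no less than the largest entry of the corresponding matrix, and never exceed $n^2$ times that entry. Each improvement doubles one of them. So there are $O(\log n)$ rounds. Each round solves $2^{(\log n)^{O(1)}}$ convex programs to constant accuracy, each in polynomial time by the ellipsoid method.

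We have described the algorithm in real arithmetic, but polynomially many bits suffice. After rescaling, all matrix entries are at most $1$ and all entries of $\mu$ are at least $1/(3n)$. Powers and singular value decompositions can be approximated to any polynomial number of bits in polynomial time. No comparison has to be exact. The doubling test and the singular value cutoff tolerate a constant relative error, which changes only the constants. Improvements may be accepted above $3/2$ instead of $2$. The final test has the gap between $0.6\eps$ and $\eps$, at payoffs bounded below by a constant.
\end{proof}

\section{Three-player unit-sphere games}

In a three-player unit-sphere game~\cite{TZ15}, payoffs are trilinear forms in three unit vectors of $\ell_2$. As before, we take coefficients and strategies to be nonnegative. In an $\eps$-NE, each player receives at least $1-\eps$ times her best payoff against the others.

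Our proof does not extend to these games, since cross terms between two opponents invalidate Lemma~\ref{lem:split}. Whether some $\eps$-NE can be found in quasi-polynomial time remains open. We can show that optimizing over approximate equilibria is hard. The reduction uses nonnegativity to test the size of a support, an idea that appears in the work of Jeronimo and Wu~\cite{JW23} on quantum proofs with nonnegative amplitudes. It starts from the following standard consequence of the PCP theorem.

\begin{lemma}[\cite{PY91,ALMSS98}]
\label{lem:is}
There are constants $\Delta$ and $\alpha>\beta>0$ such that, for $n$-vertex graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish independence number at least $\alpha n$ from independence number at most $\beta n$.
\end{lemma}

\begin{theorem}
\label{thm:three}
There are absolute constants $\eps,v>0$ for which it is NP-hard to distinguish the following cases, given a nonnegative three-player unit-sphere game with all payoffs in $[0,1]$:
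\begin{itemize}
\item some exact equilibrium gives player 1 at least $v$, and gives every player at least $\eps$;
\item every $\eps$-NE gives player 1 at most $v-\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Gamma$ be the adjacency matrix of a graph as in Lemma~\ref{lem:is}. Put $\beta'=(\alpha+\beta)/2$ and $h(s)=s/\sqrt{1+s^2}$. Choose $\eta>0$ with $(\eta+\sqrt{\beta+\eta})^2\le\beta'$, and an integer $\Lambda\ge1/(\eta^3h(\beta'))$.

Players 1 and 2 choose $x,y\in\mathbb R^n$, and player 3 chooses $z\in\mathbb R^3$. The first two players each receive $z_3\,x^Ty$. The third receives $z^Tw(x,y)/(2+\Lambda\Delta)$, where
$$
w(x,y)=\big(x^Ty,\ \ \Lambda\,x^T\Gamma y,\ \ |x||y|/n\big).
$$
All payoffs lie in $[0,1]$.

Suppose there is an independent set of size at least $\alpha n$. Let $x=y$ be its normalized indicator vector, and let $z$ be proportional to $w(x,x)$. This is an exact equilibrium. Players 1 and 2 receive at least $v:=h(\alpha)$, and player 3 receives at least $1/(2+\Lambda\Delta)$.

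Now suppose the independence number is at most $\beta n$. We claim that for every strategy $x$, the third coordinate of $w(x,x)/\|w(x,x)\|_2$ is at most $h(\beta')$. If $x^T\Gamma x>\eta^3$, this follows from $|x|^2/n\le1$ and the choice of $\Lambda$. Otherwise the set $S=\{j:x_j\ge\eta/\sqrt n\}$ spans at most $\eta n$ edges, and so has at most $(\beta+\eta)n$ vertices. By Cauchy--Schwarz, $|x|/\sqrt n\le\eta+\sqrt{\beta+\eta}$. Thus $|x|^2/n\le\beta'$, and the claim follows because the first coordinate of $w(x,x)$ is $1$.

Let $(x,y,z)$ be an $\eps$-NE. If $z_3=0$, player 1 receives $0$. Otherwise her equilibrium condition gives $x^Ty\ge1-\eps$, so $\|x-y\|_2\le\sqrt{2\eps}$. Then $w(x,y)$ is within $O(\sqrt\eps)$ of $w(x,x)$, whose norm is at least $1$. Player 3's condition places $z$ within $\sqrt{2\eps}$ of the normalization of $w(x,y)$. Player 1 therefore receives at most $z_3\le h(\beta')+O(\sqrt\eps)$. This is below $v-\eps$ for a small enough constant $\eps$.
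\end{proof}

For three-player normal-form games, the same two cases can be distinguished in quasi-polynomial time by sampling~\cite{LMM03}. So unless NP has quasi-polynomial algorithms, this problem is strict harder on the sphere than on the simplex.

\end{document}
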